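\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Lab}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bpsi}{\bm{\psi}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}

\title{Sharp Step-Sizes for Parallel Dual-Decomposition\\ via Correlation Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dual-decomposition performs inference in a conditional random field (CRF) by splitting the graph into trees and averaging their marginals. Averaging at all vertices simultaneously suits GPUs and back-propagation, but the update must be damped. Wang et al.\ proved that it is monotone with step-size $1/n$, where $n$ is the size of the largest tree. Here we show that the admissible step is set by the correlations inside the trees. For the smoothed-max objective, a variance constant determines the largest monotone step within a factor of two, for every decomposition and all pairwise potentials. On chains this yields an explicit step that is independent of $n$ at every interaction strength. For the Potts model on a square grid we find the threshold exactly: with weight $w$ and smoothing $\gamma$, it tends to $2e^{-w/\gamma}$ as the grid grows. For the unsmoothed objective we find the exact worst-case condition for every decomposition, and give an adaptive rule that can exceed it. We also prove convergence strictly inside the guaranteed range of fixed steps.
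\end{abstract}

\section{Introduction}

Dual-decomposition is a standard approach to inference in CRFs~\cite{komodakis,kolmogorov}. The graph is split into trees, each tree is solved by dynamic programming, and unary potentials are moved between trees to make their marginals agree. Averaging the marginals at one vertex never increases the dual bound. When inference is a layer of a neural network, one would rather compute all marginals once and average them everywhere at the same time. This requires damping. Since only a few iterations are unrolled, the damping limits how much inference the layer can do.

The existing guarantees pay for the number of vertices updated together. Yarkony et al.~\cite{yarkony} use the step $1/|V|$. The tree-block update of Sontag and Jaakkola~\cite{sontag} and the naive minorant of Shekhovtsov et al.~\cite{shekhovtsov} divide by the size of the tree. Wang et al.~\cite[Theorems 3.2 and A.2]{wang} prove that simultaneous averaging is monotone with step $1/n$, where $n$ is the size of the largest tree, for both max and smoothed-max. To our knowledge this is still the best guarantee for that update. Other parallel solvers avoid the factor $1/n$ by changing the update: they construct tighter minorants~\cite{shekhovtsov}, or sweep each sub-problem and refresh its marginals after every change~\cite{fastdog}. For updates of one block at a time, Vor\'a\v{c}ek and Werner~\cite{voracek} prove convergence of the unsmoothed iterates, and rates are known with smoothing~\cite{meshi,lee}. Damped parallel message passing has also been analyzed for continuous variables~\cite{ding}.

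Here we keep the update of~\cite{wang} and ask how long its step can be. The factor $1/n$ protects against all vertices of a tree moving as one. With smoothing, correlations along a chain decay geometrically whatever the unary potentials are, so each vertex interferes only with those near it. We turn this into a bound for finite steps using the link between spectral and entropic independence, due to Anari et al.~\cite{anari}, and we prove a converse.

We make three contributions. Below, $K$ is the largest number of trees through a vertex and $\gamma$ is the smoothing parameter.
\begin{enumerate}
\item We give a spectral condition for monotonicity (Theorem~\ref{thm:main}). On chains with interaction strength at most $J$, it improves the step from
\[
\frac1n\qquad\text{to}\qquad \frac{K}{K-1}\max\Big\{\frac1n,\ e^{-2J/\gamma}\Big\}.
\]
\item We prove that the condition is sharp (Theorems~\ref{thm:converse} and~\ref{thm:grid}). For $\gamma>0$ it is necessary up to a factor of two in every model. It is exact for Potts models on square grids, and for Potts models on every decomposition when $\gamma=0$. In the latter case, steps that adapt to the current max-marginals can go further (Theorem~\ref{thm:adaptive}).
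\item We prove convergence when the condition holds strictly (Sec.~\ref{sec:conv}). This includes the unsmoothed algorithm of~\cite{wang} with its original step.
\end{enumerate}

\section{Dual-Decomposition for MAP Inference}

\subsection{The Dual Objective}

Let $G=(V,E)$ be a finite graph and $\Lab$ a finite set of at least two labels. Given real-valued potentials, the maximum-a-posteriori (MAP) problem is to maximize $\sum_i\psi_i(x_i)+\sum_{ij\in E}\phi_{ij}(x_i,x_j)$ over $x\in\Lab^V$.

Let $\T$ be a family of trees $t=(V^t,E^t)$ that covers every vertex, and covers every edge exactly once. Write $\T(i)$ for the set of trees containing $i$, and put
\[
K_i=|\T(i)|,\qquad K=\max_iK_i,\qquad n=\max_t|V^t|.
\]
We assume $K\ge2$. A \emph{split} is a collection $\bpsi=(\psi_i^t)$ with $\sum_{t\in\T(i)}\psi_i^t=\psi_i$. Tree $t$ gives a labeling $x\in\Lab^{V^t}$ the score
\[
s^t(x)=\sum_{i\in V^t}\psi^t_i(x_i)+\sum_{ij\in E^t}\phi_{ij}(x_i,x_j).
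\]
For a finite vector $y$, let $M(y)=\gamma\log\sum_ke^{y_k/\gamma}$ if $\gamma>0$, and $M(y)=\max_ky_k$ if $\gamma=0$. The dual objective, to be minimized over splits, and the (smoothed) max-marginals are
\begin{equation}
F(\bpsi)=\sum_{t\in\T}F^t(\psi^t),\qquad F^t(\psi^t)=M(s^t),\qquad \nu_i^t(l)=M\big((s^t(x))_{x:\,x_i=l}\big).
\end{equation}
Thus $M(\nu_i^t)=F^t$. For $\gamma>0$, let $p^t(x)=e^{(s^t(x)-F^t)/\gamma}$ be the Gibbs distribution of tree $t$. Its marginals are $p_i^t=e^{(\nu_i^t-F^t)/\gamma}$.

\subsection{The Simultaneous Update}

Given steps $\alpha_i>0$, the update at all vertices and in all trees is
\begin{equation}\label{eq:update}
(\psi_i^t)^+=\psi_i^t+\alpha_i(\bar\nu_i-\nu_i^t),\qquad \bar\nu_i=\frac1{K_i}\sum_{u\in\T(i)}\nu_i^u .
\end{equation}
It maps splits to splits. The algorithm of~\cite{wang} is the case $\alpha_i=1/n$.

Fix $\T$, $\phi$ and $\gamma$. We call the steps \emph{monotone} if $F(\bpsi^+)\le F(\bpsi)$ for all unary potentials and all splits. We measure progress against
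\[
D_i=\sum_{t\in\T(i)}M(\nu_i^t)-K_iM(\bar\nu_i)\ \ge 0,
\]
which is the decrease of $F$ from a full step at vertex $i$ alone.

An \emph{offset} adds a label-independent constant to each $\psi_i^t$, with the constants summing to zero over each $\T(i)$. It leaves $F$, $p^t$ and $D_i$ unchanged, and alters later iterates only by offsets.

\section{Monotone Fixed-Point Algorithm with Long Steps}

\subsection{Correlations within a Sub-Problem}

The steps enter the analysis through
\[
b_i=\alpha_i(1-1/K_i).
\]
We measure the strength of an edge as in the analysis of belief propagation by Mooij and Kappen~\cite{mooij}:
\[
J_{ij}=\tfrac14\max_{k,k',l,l'}\big[\phi_{ij}(k,l)+\phi_{ij}(k',l')-\phi_{ij}(k,l')-\phi_{ij}(k',l)\big],\qquad \theta_{ij}=\tanh(J_{ij}/\gamma).
\]
For $\gamma=0$ we set $\theta_{ij}=1$. A \emph{Potts model} has $\phi_{ij}(k,l)=w_{ij}\one[k=l]$ with all $w_{ij}>0$, and then $J_{ij}=w_{ij}/2$.

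Let $C^t_{ij}$ be the product of the $\theta_e$ along the path from $i$ to $j$ in $t$, with $C^t_{ii}=1$. Define
\begin{equation}\label{eq:rho}
\rho=\max_t\lambda_{\max}\Big(\big(\sqrt{b_ib_j}\,C^t_{ij}\big)_{i,j\in V^t}\Big)\ \le\ \max_{t}\max_{i\in V^t}\sum_{j\in V^t}C^t_{ij}b_j .
\end{equation}
The inequality is the row-sum bound for $C^t\operatorname{diag}(b)$, which has the same eigenvalues.

For $\gamma>0$, let $\chi$ be the least constant such that
\begin{equation}\label{eq:chi}
\Var_{p^t}\Big(\sum_{i\in V^t}b_if_i(x_i)\Big)\le\chi\sum_{i\in V^t}b_i\Var_{p^t}f_i(x_i)
\end{equation}
for all trees $t$, all unary potentials $\psi^t$ and all functions $f_i:\Lab\to\mathbb R$. For $\gamma=0$ we set $\chi=\rho=\max_t\sum_{i\in V^t}b_i$. Both $\rho$ and $\chi$ are positive and scale linearly with the steps.

The first lemma is a classical contraction estimate in the tradition of Birkhoff~\cite{birkhoff}; see~\cite{peligrad} for related variance bounds on chains. We include a proof because the constant matters.

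\begin{lemma}\label{lem:corr}
Let $\gamma>0$. Under $p^t$, for any unary potentials,
\[
|\Cov(f(x_i),g(x_j))|\le C_{ij}^t\sqrt{\Var f(x_i)\,\Var g(x_j)}.
\]
Consequently $\chi\le\rho$.
\end{lemma}

\begin{proof}
Let $ij$ be an edge of $t$. Since $t$ is a tree, the law of $(x_i,x_j)$ is $e^{\phi_{ij}/\gamma}$ times a positive function of $x_i$ and a positive function of $x_j$. Consider the conditional laws of $x_j$ given two values of $x_i$. Their likelihood ratio varies by a factor of at most $e^{4J_{ij}/\gamma}$, so the log-odds of any nontrivial event differ by at most $4J_{ij}/\gamma$. Over an interval of that length the logistic function increases by at most $\tanh(J_{ij}/\gamma)$. The two laws are therefore within $\theta_{ij}$ in total variation.

It follows that the operator $Qg=\E[g(x_j)\mid x_i]$ contracts the oscillation $\max g-\min g$ by the factor $\theta_{ij}$. By symmetry, so does its adjoint $Q^*f=\E[f(x_i)\mid x_j]$. A mean-zero eigenfunction of $Q^*Q$ has positive oscillation, so its eigenvalue is at most $\theta_{ij}^2$. Hence $Q$ has $L^2$ norm at most $\theta_{ij}$ on mean-zero functions. By the Markov property these operators compose along paths, which proves the covariance bound.

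Finally, if $\sigma_i^2=\Var f_i(x_i)$, the left side of Eq.~\eqref{eq:chi} is at most $\sum_{i,j}b_ib_jC^t_{ij}\sigma_i\sigma_j\le\rho\sum_ib_i\sigma_i^2$.
\end{proof}

\subsection{Monotonicity of the Simultaneous Update}

The next lemma takes the place of Jensen's inequality, and its weights may sum to much more than one. It is a weighted form of the fact that spectral independence under all external fields implies entropic independence~\cite[Theorem 4]{anari}. The concavity argument comes from~\cite{alimohammadi,anari}.

\begin{lemma}\label{lem:holder}
Let $\gamma\ge0$ and $\beta_i=b_i/\chi$. For every $t$, every $\psi^t$ and all $f_i:\Lab\to\mathbb R$,
\begin{equation}\label{eq:holder}
F^t\big((\psi_i^t+\beta_if_i)_{i\in V^t}\big)-F^t(\psi^t)\le\sum_{i\in V^t}\beta_i\big[M(\nu_i^t+f_i)-M(\nu_i^t)\big].
\end{equation}
\end{lemma}

\begin{proof}
The number $M(\nu_i^t+f_i)$ is the value of $F^t$ after adding $f_i$ at vertex $i$ alone. If $\gamma=0$, then $\sum_{i\in V^t}\beta_i\le1$ and the claim follows from convexity of $F^t$.

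Let $\gamma>0$. Put $\zeta_i=e^{f_i/\gamma}/\E_{p^t}e^{f_i/\gamma}$, and for $z\in[0,1]$ define
\[
R(z)=\log\E_{p^t}\prod_i\big(1+z(\zeta_i(x_i)-1)\big)^{\beta_i}.
\]
Eq.~\eqref{eq:holder} says that $R(1)\le0$. We have $R(0)=0$ and $R'(0)=\sum_i\beta_i\E_{p^t}(\zeta_i-1)=0$. Let $q$ be $p^t$ reweighted by the product above, and let $h_i=(\zeta_i-1)/(1+z(\zeta_i-1))$. Then
\[
R''(z)=\Var_q\Big(\sum_i\beta_ih_i(x_i)\Big)-\sum_i\beta_i\,\E_q\,h_i(x_i)^2 .
\]
The distribution $q$ is the Gibbs distribution of $t$ for other unary potentials. By Eq.~\eqref{eq:chi}, the first term is at most $\sum_i\beta_i\Var_qh_i(x_i)$. Thus $R''\le0$ and $R(1)\le0$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\gamma\ge0$. If $\chi\le1$, and in particular if $\rho\le1$, then the steps are monotone. More precisely, every split satisfies
\begin{equation}\label{eq:descent}
F(\bpsi^+)\le F(\bpsi)-\sum_{i\in V}c_iD_i,\qquad c_i=\alpha_i\min\big\{1,\ (K_i-1)(\chi^{-1}-1)\big\}.
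\end{equation}
\end{theorem}

\begin{proof}
A vertex with $K_i=1$ is not updated and has $b_i=D_i=0$, so we omit such vertices. For the others let
\[
z_i=\frac{\chi K_i}{K_i-1},\qquad g_i(z)=\sum_{t\in\T(i)}\Big[M\big(\nu_i^t+z(\bar\nu_i-\nu_i^t)\big)-M(\nu_i^t)\Big].
\]
Note that $\beta_iz_i=\alpha_i$. Applying Eq.~\eqref{eq:holder} with $f_i=z_i(\bar\nu_i-\nu_i^t)$ and summing over the trees gives
\[
F(\bpsi^+)-F(\bpsi)\le\sum_i\beta_i\,g_i(z_i).
\]

The function $g_i$ is convex, with $g_i(0)=0$ and $g_i(1)=-D_i$. At $z=K_i/(K_i-1)$ each tree receives the average of the \emph{other} trees:
\[
\nu_i^t+\frac{K_i}{K_i-1}(\bar\nu_i-\nu_i^t)=\frac1{K_i-1}\sum_{u\in\T(i)\setminus\{t\}}\nu_i^u .
\]
Convexity of $M$, summed over $t$, gives $g_i(K_i/(K_i-1))\le0$. Interpolating between these three points,
\[
g_i(z)\le-D_i\min\{z,\ K_i-(K_i-1)z\}\qquad\text{for }0\le z\le \frac{K_i}{K_i-1}.
\]
Since $\chi\le1$, the point $z_i$ lies in this interval. Therefore $\beta_ig_i(z_i)\le-D_i\min\{\alpha_i,\ \beta_iK_i(1-\chi)\}=-c_iD_i$.
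\end{proof}

\begin{corollary}\label{cor:steps}
Let $J\ge\max_{ij}J_{ij}$ and $\theta=\max_{ij}\theta_{ij}$. The following steps are monotone.
\begin{enumerate}
\item[(a)] For any trees and $\gamma\ge0$: $\alpha_i=\frac{K}{(K-1)n}$.
\item[(b)] For chains and $\gamma>0$: $\alpha_i=\frac K{K-1}e^{-2J/\gamma}$.
\item[(c)] For chains and $\gamma>0$:
\begin{equation}\label{eq:local}
\alpha_i=\frac1n+\frac1{K-1}\min_{t\in\T(i)}a_i^t,\qquad a_i^t=\frac{e^{-2J_{e}/\gamma}+e^{-2J_{e'}/\gamma}}2,
\end{equation}
where $e,e'$ are the two edges of $t$ at $i$, and a missing edge has strength zero.
\item[(d)] For trees of degree at most $d\ge2$, if $\theta\sqrt{d-1}<1$: $\alpha_i=\frac K{K-1}(1-\theta\sqrt{d-1})^2$.
\end{enumerate}
\end{corollary}

\begin{proof}
In each case we check $\rho\le1$, using $b_i\le\alpha_i(K-1)/K$. The row sums of $C^t$ are at most $n$. On a chain they are also at most $(1+\theta)/(1-\theta)\le e^{2J/\gamma}$. With Eq.~\eqref{eq:rho} this gives (a) and (b).

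For (c), number a chain $1,\dots,m$. Let $\theta_j$ belong to the edge $(j,j+1)$, with $\theta_0=\theta_m=0$. Then
\[
a_j^t=\frac1{1+\theta_{j-1}}-\frac{\theta_j}{1+\theta_j}.
\]
The sum $\sum_{j>i}C^t_{ij}a^t_j$ telescopes to $\theta_i/(1+\theta_i)$. Symmetrically, the sum over $j<i$ is $\theta_{i-1}/(1+\theta_{i-1})$. Hence $\sum_jC^t_{ij}a^t_j=1$. Since $b_j\le\frac{K-1}{Kn}+\frac{a_j^t}K$, we get $\sum_jC^t_{ij}b_j\le\frac{K-1}K+\frac1K=1$.

For (d), root the tree at a leaf. Let $(Pg)_i$ be the value of $g$ at the parent of $i$, and zero at the root. Then $\|P\|\le\sqrt{d-1}$. The matrix $(\theta^{\operatorname{dist}(i,j)})$ dominates $C^t$ entrywise. It is the covariance of $(I-\theta P)^{-1}\xi$, where the $\xi_i$ are independent with variance $1$ at the root and $1-\theta^2$ elsewhere. Thus $\lambda_{\max}(C^t)\le(1-\theta\sqrt{d-1})^{-2}$.
\end{proof}

The step $1/n$ has $\rho\le1-1/K$, so both monotonicity theorems of~\cite{wang} are special cases of Theorem~\ref{thm:main}. For fixed $J/\gamma$, part (b) lengthens their step by a factor proportional to $n$. As an example, take their stride-1 and stride-2 decomposition ($K=4$) of a $33\times33$ grid, with Potts weights at most $\gamma$. The guaranteed step rises from $0.030$ to $0.49$. The local rule of part (c) always exceeds $1/n$, and a strong edge reduces it only at its two endpoints. Alg.~\ref{alg:main} uses this rule.

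\begin{algorithm}[h]
\caption{Simultaneous Averaging on Chains with Local Steps}\label{alg:main}
\begin{algorithmic}[1]
\State Set $\psi_i^t=\psi_i/K_i$ and compute $\alpha_i$ from Eq.~\eqref{eq:local}
\For{the desired number of iterations}
\State In parallel over $t$: compute all $\nu_i^t$ by dynamic programming and subtract $F^t$
\State In parallel over $i$ and $t\in\T(i)$: $\psi_i^t\leftarrow\psi_i^t+\alpha_i(\bar\nu_i-\nu_i^t)$
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Implementation} Subtracting $F^t$ changes the iterates only by offsets, which could otherwise grow under long steps. The steps are computed once per inference. Any upper bound may replace $J_{ij}$, since $\rho$ is nondecreasing in each $\theta_{ij}$. One choice is $\frac12(\max\phi_{ij}-\min\phi_{ij})$, and its log-sum-exp version keeps the layer differentiable.

\paragraph{Relation to Iterative Scaling} Generalized iterative scaling~\cite{darroch} has a similar factor $1/n$. A recent preprint~\cite{scaleinv} removes it for distributions on the bases of a linear system, using the case of~\cite{anari} with constant one. In our setting the target marginals move with the iterate, and the constant depends on the model.

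\section{Sharpness of the Step-Size}

We use one standard fact about exponential families~\cite{wj}. For $\gamma>0$, any strictly positive vertex marginals $q_i$ are the marginals of $p^t$ for some $\psi^t$. Indeed, $F^t(\psi^t)-\sum_i\langle q_i,\psi_i^t\rangle$ is at least $\sum_i(\max\psi_i^t-\langle q_i,\psi_i^t\rangle)$ minus a constant. It is therefore coercive modulo constants, and its gradient vanishes at a minimizer.

\subsection{Arbitrary Decompositions}

\begin{theorem}\label{thm:converse}
Fix any decomposition and any steps $\alpha_i>0$.
\begin{enumerate}
\item[(a)] For $\gamma>0$ and any pairwise potentials, monotonicity implies $\chi\le2$.
\item[(b)] For a Potts model, $\chi=\rho$.
\item[(c)] For $\gamma=0$ and a Potts model, the steps are monotone if and only if
\begin{equation}\label{eq:worst}
\sum_{i\in V^t}\alpha_i(1-1/K_i)\le1\qquad\text{for all }t\in\T.
\end{equation}
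For each $\gamma\ge0$, the steps are monotone for all pairwise potentials if and only if Eq.~\eqref{eq:worst} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Rescale so that $\gamma=1$. Fix $t$, $\psi^t$ and functions $f_i$, $i\in V^t$, with mean zero under $p_i^t$. In each tree $u\ne t$, choose the unary potentials so that $p_i^u\propto p_i^te^{\varepsilon f_i}$ for $i\in V^t$, and $p_i^u$ is uniform for $i\notin V^t$. Up to an offset, the update acts only at vertices of $V^t$. It adds $\varepsilon b_if_i$ in tree $t$ and $-\varepsilon\alpha_if_i/K_i$ in the other trees.

The change of $F^t$ is $\frac{\varepsilon^2}2\Var_{p^t}(\sum_ib_if_i)+O(\varepsilon^3)$. By Jensen's inequality, the total change of the other trees is at least
\[
-\varepsilon\sum_{i\in V^t}\ \sum_{u\in\T(i)\setminus\{t\}}\frac{\alpha_i}{K_i}\,\E_{p_i^u}f_i=-\varepsilon^2\sum_{i\in V^t}b_i\Var_{p^t}f_i+O(\varepsilon^3).
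\]
Monotonicity as $\varepsilon\to0$ gives Eq.~\eqref{eq:chi} with constant $2$.

(b) For $\gamma=0$ this is the definition. For $\gamma>0$, give two labels unary potential zero and send the others to $-\infty$. Then $p^t$ tends to the zero-field Ising model on $t$. Its spins $\sigma_i\in\{\pm1\}$ have mean zero, and the edge products $\sigma_i\sigma_j$ are independent with means $\theta_{ij}$. Hence $\Cov(\sigma_i,\sigma_j)=C^t_{ij}$. Taking $f_i=v_i\sigma_i$ in Eq.~\eqref{eq:chi} and maximizing over $v$ gives $\chi\ge\rho$. Lemma~\ref{lem:corr} gives the reverse inequality.

(c) Eq.~\eqref{eq:worst} implies $\rho\le1$, so it is sufficient. Suppose it fails for tree $t$, and let $\gamma=0$. Choose $k\in V^t$ and $\varepsilon>0$ smaller than every Potts weight. Set $\psi_k^t(l)=-\varepsilon\one[l\ne1]$, and set all other unary terms to zero. Let $W^u$ be the sum of the weights in tree $u$, so that $F^u=W^u$. Then $\nu_i^t(l)=W^t-\varepsilon\one[l\ne1]$ at \emph{every} $i\in V^t$, while $\nu_i^u\equiv W^u$ for $u\neq t$.

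Up to an offset, the update adds $\varepsilon b_i\one[l\ne1]$ in tree $t$, and nonpositive multiples of $\one[l\ne1]$ in the other trees. The other trees keep their values, attained by the constant labeling $1$. In tree $t$ the constant labeling $2$ now scores $W^t+\varepsilon(\sum_{i\in V^t}b_i-1)>W^t$. Thus $F$ increases.

By continuity, $F$ also increases in this example for some small smoothing $\gamma'>0$. Multiplying all potentials by $\gamma/\gamma'$ gives an example for any prescribed $\gamma>0$.
\end{proof}

For uniform steps write $\chi=\alpha\chi_1$. Theorems~\ref{thm:main} and~\ref{thm:converse} place the largest monotone step of every smoothed model in $[1/\chi_1,\,2/\chi_1]$.

\subsection{The Exact Threshold on the Square Grid}

Let $C=(\theta^{|i-j|})_{i,j=1}^n$ and $\lambda_n=\lambda_{\max}(C)$. If $\theta=1$ then $\lambda_n=n$. If $\theta<1$, the row-sum bound and the Rayleigh quotient of the constant vector show that $\lambda_n\to(1+\theta)/(1-\theta)$.

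\begin{theorem}\label{thm:grid}
Decompose the $n\times n$ grid, $n\ge2$, into rows and columns. Take Potts potentials with common weight $w>0$, and let $\theta=\tanh(w/(2\gamma))$, with $\theta=1$ for $\gamma=0$. A uniform step $\alpha$ is monotone if and only if
\[
\alpha\le2/\lambda_n .
\]
The threshold is $2/n$ for $\gamma=0$, and tends to $2e^{-w/\gamma}$ as $n\to\infty$ for $\gamma>0$. With two labels, every $\alpha>2/\lambda_n$ has a starting point from which the iterates do not converge, even modulo offsets.
\end{theorem}

\begin{proof}
Here $\rho=\alpha\lambda_n/2$, so Theorem~\ref{thm:main} gives sufficiency.

Consider two labels $\sigma_i=\pm1$. Give vertex $i$ the potential $h_i\sigma_i$ in its row and $-h_i\sigma_i$ in its column. On a chain with fields $h$, dynamic programming gives
\[
\tfrac12\big(\nu_i(+1)-\nu_i(-1)\big)=h_i+\mu_{i-1\to i}+\mu_{i+1\to i},\qquad \mu_{j\to j\pm1}=\tau(h_j+\mu_{j\mp1\to j}).
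\]
Messages from outside the chain are zero. For $\gamma>0$ we have $\tau(z)=\gamma\operatorname{artanh}(\theta\tanh(z/\gamma))$, and for $\gamma=0$ the function $\tau$ clips $z$ to $[-w/2,w/2]$. In both cases $\tau$ is odd and nondecreasing, $|\tau|\le w/2$, and $\tau'(0)=\theta$.

Let $Y_i(h)$ be the average of this half-difference over the row and the column of $i$, both computed with fields $h$. Since $\tau$ is odd, the update is, up to offsets,
\[
h^+=h-\alpha Y(h).
\]
The map $Y$ is continuous, odd and order-preserving. It satisfies $Y(h)\le h+w\one$, and
\[
Y(h)=Ah+O(\|h\|^3),\qquad A=\tfrac12(C\otimes I+I\otimes C).
\]
Let $v>0$ be the tensor square of the Perron vector of $C$, so that $Av=\lambda_nv$. Assume $\alpha\lambda_n>2$ from now on.

\emph{Failure of monotonicity.} The case $\gamma=0$ is Theorem~\ref{thm:converse}(c). For $\gamma>0$, each chain has covariance $C$ at $h=0$, so $F(h)=F(0)+\gamma^{-1}h^\top Ah+O(\|h\|^4)$. At $h=\varepsilon v$ we obtain
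\[
F(h^+)-F(h)=\gamma^{-1}\lambda_n\|v\|^2\big((\alpha\lambda_n-1)^2-1\big)\varepsilon^2+O(\varepsilon^4),
\]
which is positive for small $\varepsilon$. If there are further labels, give them potential $-B$ in both trees at every vertex. Their smoothed max-marginals are $-B+O(1)$, so their increments stay bounded as $B\to\infty$. The values of $F$ before and after the update then tend to the two-label values, and the increase persists.

\emph{Failure of convergence.} Suppose $\alpha<2$, and put $\Phi=\frac\alpha2Y$. We have $\Phi(\varepsilon v)\ge\varepsilon v$ for small $\varepsilon$, and $\Phi(B\one)\le B\one$ for large $B$. Thus $\Phi$ maps the box $[\varepsilon v,B\one]$ into itself and has a fixed point $h>0$. For this $h$ we get $h^+=-h$, and the iterates alternate between $h$ and $-h$. If $\alpha\ge2$, every $h>0$ satisfies $Y(h)\ge h$, and so $-h^+\ge h$. The signs then alternate and the magnitudes never decrease.
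\end{proof}

\section{Adaptive Steps for the Max Operator}

By Theorem~\ref{thm:converse}(c), a fixed uniform step for $\gamma=0$ is limited by the size of the trees. The example behind this has nearly tied labels along a whole tree. Steps that depend on the current split can detect when this does not happen.

Let $\gamma=0$ and let all trees be chains. For a chain $t$, define the nonnegative deficits
\[
m_i(k)=F^t-\nu_i^t(k),\qquad m_{ij}(k,l)=F^t-\max\{s^t(x):x_i=k,\ x_j=l\}.
\]
For an edge $ij$, let $\kappa_{ij}$ be the largest number in $[0,1]$ such that
\[
m_{ij}(k,l)\ge\tfrac{1+\kappa_{ij}}2\big(m_i(k)+m_j(l)\big)\qquad\text{for all }k,l.
\]
It exists because $m_{ij}\ge\max\{m_i,m_j\}$. It is computed from the dynamic programming messages in $O(|\Lab|^2)$ time, the cost of one message.

\begin{theorem}\label{thm:adaptive}
Fix a split $\bpsi$, and cut each chain into segments in any way. Suppose that each segment $S$ satisfies
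\[
\sum_{i\in S}b_i\le\tfrac12(\kappa_e+\kappa_{e'}),
\]
where $e,e'$ are the cut edges bounding $S$, with $\kappa=1$ at an end of the chain. Then $F(\bpsi^+)\le F(\bpsi)$.

In particular, let $J>0$ bound all $J_{ij}$. Call a vertex of a chain confident if $m_i(k)\ge16J$ for all labels but one. If every $\ell$ consecutive vertices of each chain include a confident one, then the step $\alpha_i=1/(2\ell)$ does not increase $F$ at $\bpsi$.
\end{theorem}

\begin{proof}
Number a chain $1,2,\dots$, fix a labeling $x$, and evaluate all deficits at $x$. For a segment $S=\{p,\dots,q\}$ put
\[
\Delta_S=m_p+\sum_{i=p}^{q-1}(m_{i,i+1}-m_i).
\]
For the whole chain this equals $F^t-s^t(x)$. This is the max-marginal factorization of a tree~\cite{wjw}; it follows by writing each term with forward and backward messages and telescoping. For any $j\in S$, rearranging gives
\[
\Delta_S=m_j+\sum_{p\le i<j}(m_{i,i+1}-m_{i+1})+\sum_{j\le i<q}(m_{i,i+1}-m_i)\ \ge\ m_j .
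\]
On a cut edge, $m_{ij}-m_i-m_j\ge-\frac{1-\kappa_{ij}}2(m_i+m_j)$. Therefore
\[
F^t-s^t(x)=\sum_S\Delta_S+\sum_{ij\text{ cut}}(m_{ij}-m_i-m_j)\ \ge\ \sum_S\frac{\kappa_e+\kappa_{e'}}2\Delta_S\ \ge\ \sum_ib_im_i(x_i).
\]
For any functions $f_i$ it follows that
\[
s^t(x)+\sum_ib_if_i(x_i)-F^t\le\sum_ib_i\big(\nu_i^t(x_i)+f_i(x_i)-F^t\big).
\]
Maximizing over $x$ gives Eq.~\eqref{eq:holder} at the current $\psi^t$, with $\beta_i=b_i$. The proof of Theorem~\ref{thm:main}, with $1$ in place of $\chi$, now gives $F(\bpsi^+)\le F(\bpsi)$.

For the second claim, let $i$ be confident and let $ij$ be an edge. Let $k^*,l^*$ be the labels of $i,j$ in a maximizer of $s^t$, so that $m_{ij}(k^*,l^*)=0$. The function $m_{ij}+\phi_{ij}$ is a sum of unary terms, and hence
\[
m_{ij}(k,l)\ge m_{ij}(k,l^*)+m_{ij}(k^*,l)-4J\ge m_i(k)+m_j(l)-4J .
\]
For $k\ne k^*$ this is at least $\frac34(m_i(k)+m_j(l))$. For $k=k^*$ we have $m_i(k)=0$ and $m_{ij}(k,l)\ge m_j(l)$. So $\kappa_{ij}\ge\frac12$. Cutting after each confident vertex leaves segments of at most $\ell$ vertices, and each has $\sum_{i\in S}b_i\le\frac12$.
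\end{proof}

\section{Convergence below the Threshold}\label{sec:conv}

We return to fixed steps and arbitrary trees, and write $\bpsi^{(k)}$ for the iterates of Eq.~\eqref{eq:update}. For $\gamma=0$ we use the sorted energy of Vor\'a\v{c}ek and Werner~\cite{voracek}. Their analysis handles one coordinate at a time. We handle simultaneous updates by reducing to score tables with entries $0$ and $1$.

\begin{theorem}\label{thm:convmax}
Let $\gamma=0$ and $\rho<1$. Then $\sum_k\|\bpsi^{(k+1)}-\bpsi^{(k)}\|_\infty<\infty$, and the iterates converge to a split with $\nu_i^t=\bar\nu_i$ for all $i$ and $t\in\T(i)$.
\end{theorem}

\begin{proof}
Let $Z=\{(t,x):t\in\T,\ x\in\Lab^{V^t}\}$ and $N=|Z|$. For any table $y\in\mathbb R^Z$ define
\[
\nu_i^t[y](l)=\max_{x:\,x_i=l}y(t,x),\qquad \delta_i^t[y]=\frac{\alpha_i}{K_i}\sum_{u\in\T(i)}\big(\nu_i^u[y]-\nu_i^t[y]\big),
\]
and $(Uy)(t,x)=y(t,x)+\sum_{i\in V^t}\delta_i^t[y](x_i)$. Under Eq.~\eqref{eq:update} the score table $y(t,x)=s^t(x)$ evolves by $U$, and $\bpsi^+-\bpsi=\delta[y]$.

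Let $y_{(1)}\ge\dots\ge y_{(N)}$ be the sorted entries of $y$. Put
\[
\eta=\tfrac12\min\Big\{1-\rho,\ \min_i\frac{\alpha_i}{K_i}\Big\},\qquad \mathcal E(y)=\sum_{m=1}^N\eta^my_{(m)} .
\]
The function $\mathcal E$ is a maximum of linear functions, one for each ordering, so it is sublinear. We claim that
\begin{equation}\label{eq:energy}
\mathcal E(Uy)\le\mathcal E(y)-\eta^N\|\delta[y]\|_\infty .
\end{equation}

First let $y=\one_S$ with $|S|=m<N$. We may assume $\delta[y]\ne0$. Every entry of $\delta_i^t[y]$ has absolute value at most $b_i\le1$. So the entries of $Uy$ outside $S$ are at most $\rho\le1-2\eta$. If $(t,x)\in S$, then $\nu_i^t[y](x_i)=1$ for all $i\in V^t$, so all increments of this entry are nonpositive. Since $\delta[y]\neq0$, there are $i,l,t,u$ with $\nu_i^t[y](l)=1$ and $\nu_i^u[y](l)=0$. Hence some entry in $S$ drops to at most $1-\alpha_i/K_i\le1-2\eta$. Thus no entry of $Uy$ exceeds $1$, and at most $m-1$ entries exceed $1-2\eta$. It follows that
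\[
\mathcal E(Uy)-\mathcal E(y)\le\frac{(1-2\eta)\eta^m}{1-\eta}-\eta^m=-\frac{\eta^{m+1}}{1-\eta}\le-\eta^N,
\]
which proves Eq.~\eqref{eq:energy} in this case.

For general $y$, fix a sorting order and let $S_m$ consist of its first $m$ elements. Then $y=y_{(N)}\one+\sum_{m<N}g_m\one_{S_m}$ with $g_m=y_{(m)}-y_{(m+1)}\ge0$. In any nonempty subset of $Z$, the first element maximizes $y$ and all the $\one_{S_m}$ simultaneously. Therefore
\[
\delta[y]=\sum_mg_m\,\delta[\one_{S_m}],\qquad Uy=y_{(N)}\one+\sum_mg_m\,U\one_{S_m}.
\]
Also $\mathcal E(y)=y_{(N)}\mathcal E(\one)+\sum_mg_m\mathcal E(\one_{S_m})$. Sublinearity of $\mathcal E$ and the triangle inequality now give Eq.~\eqref{eq:energy}.

The same decomposition gives $\max Uy\le\max y$, so the scores stay bounded above. For each $x\in\Lab^V$ the sum $\sum_ts^t(x|_{V^t})$ is invariant, so they also stay bounded below. Summing Eq.~\eqref{eq:energy} over the iterations shows that the increments are summable. The iterates therefore converge, and by continuity $\delta=0$ at the limit.
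\end{proof}

As with sequential averaging~\cite{voracek}, the limit need not minimize the unsmoothed objective. With smoothing, the descent bound in Eq.~\eqref{eq:descent} leads to the optimal value $F^*$, the infimum of $F$ over splits of the given potentials.

\begin{corollary}\label{cor:rate}
Let $\gamma>0$ and $\chi<1$. Put $c=\min_{i:K_i\ge2}c_i$ and
\[
\Gamma=1+\max_{t}\max_{i\in V^t}\sum_{j:\,ij\in E^t}\frac{\theta_{ij}}{1-\theta_{ij}}.
\]
Then $F(\bpsi^+)-F^*\le(1-c/\Gamma)\,(F(\bpsi)-F^*)$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:gap} in the appendix gives $F(\bpsi)-F^*\le\Gamma\sum_iD_i$. Combine this with Eq.~\eqref{eq:descent}.
\end{proof}

For chains with all $K_i=K$, the step $\alpha_i=e^{-2J/\gamma}$ has $\chi\le1-1/K$. Then $c=e^{-2J/\gamma}$ and $\Gamma\le e^{2J/\gamma}$, so each iteration multiplies the gap by at most $1-e^{-4J/\gamma}$. The step $1/n$ has no such guarantee: even when $\phi=0$, it shrinks the differences $\psi_i^t-\psi_i^u$, modulo constants, by exactly the factor $1-1/n$.

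\section{Conclusion}

We determined how much damping simultaneous marginal averaging needs. With smoothed-max, the admissible step is the inverse of a variance constant, up to a factor of two, and on chains of bounded strength it does not vanish as the image grows. The threshold is exact for Potts models on square grids. With the max operator it is exact in the worst case for every decomposition, and adaptive steps can exceed it.

Two questions remain. We do not know the exact constant for general smoothed decompositions. For the four-fold cover of~\cite{wang} with Potts weight $w$ on a large grid, our bounds leave the range from $\frac43e^{-w/\gamma}$ to $(\frac83+o(1))e^{-w/\gamma}$. We have also not measured how the longer steps affect end-to-end training, which will depend on the strength of the learned potentials.

\appendix

\section{Bounding the Dual Gap for Smoothed-Max}

\begin{lemma}\label{lem:gap}
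For $\gamma>0$, every split satisfies $F(\bpsi)-F^*\le\Gamma\sum_iD_i$.
\end{lemma}

\begin{proof}
Let $\pi_i=e^{(\bar\nu_i-M(\bar\nu_i))/\gamma}$, a probability vector. The function $\gamma\sum_{t\in\T(i)}\log(\pi_i/p_i^t)$ is constant and equal to $D_i$, so
\begin{equation}\label{eq:DKL}
D_i=\gamma\sum_{t\in\T(i)}\KL(\pi_i\|p_i^t).
\end{equation}
On each tree we construct a distribution $q^t$ with marginals $\pi_i$ that is close to $p^t$.

Fix an edge $ij$ of $t$ and drop the superscript $t$. For $z\in[0,1]$ put $\pi_i^z=(1-z)p_i+z\pi_i$, and likewise for $j$. Let $q^z$ be the reweighting of the edge marginal $p_{ij}$ by unary factors that has marginals $\pi_i^z,\pi_j^z$. Then $k(z)=\KL(q^z\|p_{ij})$ is the convex conjugate of $(f,g)\mapsto\log\E_{p_{ij}}e^{f(x_i)+g(x_j)}$, evaluated at $(\pi_i^z,\pi_j^z)$. Modulo constants, this log-partition function has a positive definite Hessian, whose inverse is the Hessian of the conjugate~\cite{wj}. Hence $k(0)=k'(0)=0$ and
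\[
k''(z)=\sup_{f,g}\Big\{2\langle\pi_i-p_i,f\rangle+2\langle\pi_j-p_j,g\rangle-\Var_{q^z}\big(f(x_i)+g(x_j)\big)\Big\}.
\]
By Lemma~\ref{lem:corr}, the variance is at least $(1-\theta_{ij})(\Var_{\pi_i^z}f+\Var_{\pi_j^z}g)$. Maximizing over $f$ and $g$ separately,
\[
(1-\theta_{ij})\,k''(z)\le\sum_{v\in\{i,j\}}\sum_{l}\frac{(\pi_v(l)-p_v(l))^2}{\pi_v^z(l)}=\frac{d^2}{dz^2}\sum_{v\in\{i,j\}}\KL(\pi_v^z\|p_v).
\]
Integrating twice shows that $q_{ij}=q^1$ satisfies
\[
\KL(q_{ij}\|p_{ij})\le\frac{\KL(\pi_i\|p_i)+\KL(\pi_j\|p_j)}{1-\theta_{ij}}.
\]

Let $d_i$ be the degree of $i$ in $t$, and let $q^t=\prod_{ij\in E^t}q_{ij}\prod_{i\in V^t}\pi_i^{1-d_i}$ be the tree distribution with these marginals. The distribution $p^t$ factorizes in the same way, so
\begin{equation}\label{eq:treeKL}
\KL(q^t\|p^t)=\sum_{ij\in E^t}\KL(q_{ij}\|p^t_{ij})-\sum_{i\in V^t}(d_i-1)\KL(\pi_i\|p_i^t)\le\Gamma\sum_{i\in V^t}\KL(\pi_i\|p_i^t).
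\end{equation}

Finally, with $H$ denoting entropy,
\[
F(\bpsi)=\sum_t\big(\E_{q^t}s^t+\gamma H(q^t)\big)+\gamma\sum_t\KL(q^t\|p^t).
\]
With the $q^t$ held fixed, this identity holds for every split. The first sum is the same for all splits, because the $q^t$ have common vertex marginals. It is therefore at most $F^*$. Hence $F(\bpsi)-F^*\le\gamma\sum_t\KL(q^t\|p^t)$, and Eqs.~\eqref{eq:DKL} and~\eqref{eq:treeKL} complete the proof.
\end{proof}

\end{document}
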